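\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\sysM}{\mathbf{M}}
\newcommand{\sysH}{\mathbf{H}}
\newcommand{\alg}{\mathfrak{B}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\nx}{\mathord{\bigcirc}}
\newcommand{\ct}{\mathsf{t}}
\newcommand{\cf}{\mathsf{f}}
\newcommand{\cu}{\mathsf{u}}
\newcommand{\cl}{\mathsf{l}}
\newcommand{\cR}{\mathsf{r}}
\newcommand{\cS}{\mathsf{s}}
\newcommand{\cd}{\mathsf{d}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Fa}{\mathrm{Fa}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\Rd}{\mathrm{read}}
\newcommand{\ex}{\mathrm{ex}}
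\newcommand{\fv}{\mathrm{fv}}
\DeclareMathOperator{\sgn}{sgn}

\title{Undecidability of Kozen's system\\ with a bounded number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mints and Studer embed a finitary system for the one-variable modal mu-calculus into a cut-free system for the valid formulae, which form a decidable set. We show that their finitary system is undecidable. So is, for each $k\geq 1$, every system that lies between it and Kozen's system with $k$ fixed point variables, and hence every extension of it by finitely many valid axiom schemes.
\end{abstract}

\section{Introduction}

The modal $\mu$-calculus adds least and greatest fixed points to modal logic. Its validity problem is decidable~\cite{kp}, and it has two classical proof systems. The finitary one, due to Kozen~\cite{koz83}, rests on induction and cut, and Walukiewicz~\cite{wal} proves it complete. The infinitary one rests on an $\omega$-rule and is sound and complete without cut~\cite{koz88,jks}.

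Mints and Studer~\cite{ms} consider both systems for formulae with a single fixed point variable. They transform each proof in the finitary system $\sysM$ into a proof in the cut-free infinitary system $\sysM^\omega$. Since $\sysM^\omega$ proves all valid formulae, this does not tell us which formulae $\sysM$ proves, and one would like to improve the embedding to an exact match. One could weaken the target to a cut-free calculus for $\sysM$ itself, with terminating proof search. One could also strengthen the source by some further axioms, or by some further variables in its cut formulae. Our aim is a lower bound that rules out both improvements and any combination of them.

Several results on finitary systems for the one-variable fragment are known under the name of flat fixpoint logics. Santocanale and Venema~\cite{sv} prove Kozen's axioms complete for so-called untied fixed point connectives. For any finite set of connectives they obtain a complete system by adding finitely many axioms and rules that depend on the set. Schr\"oder and Venema~\cite{schv} prove completeness for a further class of connectives. Enqvist~\cite{enq} records the case of arbitrary connectives as an open problem. Berwanger, Gr\"adel, and Lenzi~\cite{bgl} show that each additional variable increases the expressive power of the $\mu$-calculus, which leaves open what it contributes to proofs of one-variable formulae. Recent cut-elimination theorems~\cite{ak,bs} reach beyond one variable, but they concern cyclic and non-wellfounded systems.

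The closest undecidability result that we know in the literature is Kuznetsov's theorem~\cite{kuz} on action logic, another finitary system with induction. There the corresponding system with an $\omega$-rule is undecidable as well. In our setting the $\omega$-rule gives a decidable logic, and the undecidability comes entirely from the restriction on the formulae that may occur in a proof.

Let $\sysH_k$ be Kozen's system for formulae with $k$ fixed point variables, which may be reused, nested, and alternated freely. From $k$ and a Turing machine we compute a valid one-variable formula without nested fixed points. If the machine accepts the empty input, then the formula is provable in $\sysM$. If it rejects, then the formula is not provable even in $\sysH_k$. Thus no decidable set of formulae lies between $\sysM$ and $\sysH_k$. It follows that provability in $\sysM$ and in each $\sysH_k$ is $\Sigma^0_1$-complete, that these systems stay undecidable and incomplete when finitely many valid axiom schemes are added, and that there is no computable bound on the length of the formulae needed in their proofs. We work with one modality over all Kripke models.

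Our formula says that two recursively defined properties exclude each other. The obvious invariant is a simultaneous fixed point with many components. Two components at a time suffice if they can be selected by a test that is monotone in the recursion variable. An accepting computation provides such a test. A rejecting computation turns the possible inputs of the test into a discrete sphere. The Borsuk--Ulam theorem then yields a non-standard model that has all fixed points with $k$ variables and refutes the formula.

Some of the ingredients have known sources. Our coding of computations by letterwise compatible words follows Kuperberg~\cite{kup}. Barcel\'o, Figueira, and Morvan~\cite{bfm} obtain undecidability from covering a relation by few products of sets, as we do. Models that satisfy induction but not the $\omega$-rule go back to Kozen~\cite{koz82}. The proof of Theorem~\ref{t:fix} is modelled on a strategy for the robber in the entanglement game used in~\cite{bgl}, and the strengthening of the invariant in Theorem~\ref{t:yes} is a form of latticed $k$-induction~\cite{batz}.

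\section{Syntax and semantics}

\begin{definition}
For $k\geq 1$, the \emph{operator forms} of $\Lang_k$ are given by
\[
A ::= p \mid \overline{p} \mid X_i \mid A\land A \mid A\lor A \mid \Box A \mid \Diamond A \mid \mu X_i.A \mid \nu X_i.A ,
\]
where $p$ is an atomic proposition and $1\leq i\leq k$. A \emph{formula} is an operator form with no free variable.
\end{definition}

The language of~\cite{ms} is $\Lang_1$. We write $X$ for a variable when its index does not matter. Negation is defined by the De Morgan dualities together with $\lnot X:=X$. We use $\top$, $\to$, and $\leftrightarrow$ as the usual abbreviations. If $\mu X.A$ and $B$ are formulae, then $A(B)$ results from $A$ by putting $B$ for the free occurrences of $X$.

A \emph{general model} is a Kripke model together with a family $\alg$ of sets of worlds that contains the values of the atomic propositions and is closed under the Boolean operations and $\Diamond$. An assignment $\eta$ maps variables to members of $\alg$. The value $\sem{A}\eta$ is defined as usual, except that
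\begin{enumerate}
\item $\sem{\mu X.A}\eta$ is the least $Y\in\alg$ with $\sem{A}\eta[X:=Y]\subseteq Y$,
\item $\sem{\nu X.A}\eta$ is the greatest $Y\in\alg$ with $Y\subseteq\sem{A}\eta[X:=Y]$.
\end{enumerate}
These sets need not exist. An operator form is \emph{interpretable} if it and all its subforms have a value under every assignment. For interpretable forms the usual inductions show that values are monotone in $\eta$, that the sets in 1 and 2 are fixed points, that negation gives the dual operator, and that substitution of formulae corresponds to assignment.

The standard semantics is the case in which $\alg$ contains all sets. A formula is \emph{valid} if it holds at every world of every such model.

\section{System $\sysM$}

Sequents $\Gamma,\Delta$ are finite sets of $\Lang_1$-formulae. Figure~\ref{f:M} recalls the system $\sysM$ of~\cite{ms}. We write $\sysM\vdash F$ if the sequent $\{F\}$ is derivable.

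\begin{figure}[ht]
\centering
\fbox{\parbox{.9\linewidth}{
\[
\Gamma,p,\overline{p} \qquad\qquad \Gamma,\mu X.A,\lnot\mu X.A
\]
\[
\frac{\Gamma,A,B}{\Gamma,A\lor B}\;(\lor)\qquad\qquad
\frac{\Gamma,A\qquad\Gamma,B}{\Gamma,A\land B}\;(\land)\qquad\qquad
\frac{\Gamma,A}{\Diamond\Gamma,\Box A,\Delta}\;(\Box)
\]
\[
\frac{\Gamma,A(\mu X.A)}{\Gamma,\mu X.A}\;(\mathsf{clo})\qquad\qquad
\frac{\lnot A(B),B}{\lnot\mu X.A,B}\;(\mathsf{ind})\qquad\qquad
\frac{\Gamma,A\qquad\Gamma,\lnot A}{\Gamma}\;(\mathsf{cut})
\]
}}
\caption{System $\sysM$}\label{f:M}
\end{figure}

\section{System $\sysH_k$}

System $\sysH_k$ derives $\Lang_k$-formulae. It has all instances of the axioms of the modal logic $\mathsf{K}$, modus ponens, necessitation, and
\[
A(\mu X.A)\to\mu X.A, \qquad\qquad \frac{A(B)\to B}{\mu X.A\to B}.
\]
Its theorems are closed under substitution of formulae for atomic propositions. Walukiewicz's completeness theorem~\cite{wal} says that every valid formula is a theorem of $\sysH_k$ for some $k$. Induction on proofs gives the following.

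\begin{lemma}\label{l:sound}
If all operator forms of $\Lang_k$ are interpretable in a general model, then every theorem of\/ $\sysH_k$ holds at all its worlds.
\end{lemma}

Reading sequents as disjunctions, we see that $\sysM\vdash F$ implies $\sysH_1\vdash F$. The other direction needs some care, since $\sysM$ has no weakening rule and $(\mathsf{ind})$ has no side formulae.

\begin{lemma}\label{l:box}
If\/ $\sysH_1\vdash F$, then $\sysM\vdash\Box F$.
\end{lemma}
\begin{proof}
Call a formula \emph{$\mathsf K$-valid} if it is valid when its maximal fixed point subformulae are read as literals. System $\sysM$ derives all sequents $\Gamma,B,\lnot B$ and contains a complete calculus for $\mathsf K$. So it derives every sequent whose disjunction is $\mathsf K$-valid. If $\sysM\vdash B$ and $e\geq 1$, then $(\Box)$ gives $\Delta,\Box^eB$ for every $\Delta$.

Let a \emph{support} be a conjunction of formulae $\Box^eB$ with $e\geq 0$ and $\sysM\vdash B$. By the above and $(\mathsf{cut})$ we have, for every support $L$ and every $d\geq1$,
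\begin{equation}\label{e:box}
\text{if } \Box L\land\dots\land\Box^dL\to\textstyle\bigvee\Gamma \text{ is $\mathsf K$-valid, then $\sysM$ derives } \Gamma .
\end{equation}
Hence it suffices to find for each theorem $F$ of $\sysH_1$ a support $L$ such that $L\to F$ is $\mathsf K$-valid. We use induction on the proof. The fixed point axiom is provable in $\sysM$, and the axioms and rules of $\mathsf K$ are immediate.

For the induction rule, let $L\to(A(B)\to B)$ be $\mathsf K$-valid. Put $B':=\lnot L\lor B$ and let $d\geq 1$ bound the modal depth of $A$. Then
\[
\Box L\land\dots\land\Box^dL\to(A(B')\to B')
\]
is $\mathsf K$-valid. Indeed, if $L$ fails at a world, then $B'$ holds there. If $L$ and the antecedent hold, then $B$ and $B'$ agree up to distance $d$, and $X$ is not free in any fixed point subform of $A$. Now \eqref{e:box}, $(\mathsf{ind})$, and $(\lor)$ give $\sysM\vdash\mu X.A\to B'$. Adding this formula to $L$ gives a support for $\mu X.A\to B$.
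\end{proof}

\section{Word systems}

\begin{definition}
A \emph{word system} consists of a finite alphabet $\Sigma$, a reflexive and symmetric relation $\sim$ on $\Sigma$, and non-empty regular languages $U_0,U_1\subseteq U\subseteq\Sigma^+$. Two words are \emph{compatible} if their $i$-th letters are related by $\sim$ whenever both have an $i$-th letter. The system is
\begin{enumerate}
\item \emph{separated} if there is a finite set $Z$ with $U_1\subseteq Z\subseteq U\setminus U_0$ that contains every word of $U$ compatible with one of its members;
\item \emph{connected} if there are $m\geq1$ and $\alpha_0,\dots,\alpha_m\in U$ such that $\alpha_0\in U_0$, $\alpha_m\in U_1$, and consecutive words are compatible.
\end{enumerate}
\end{definition}

All Turing machines are deterministic and are started on the empty input.

\begin{lemma}\label{l:words}
From a Turing machine one can compute a word system that is separated if the machine accepts and connected if it rejects.
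\end{lemma}
\begin{proof}
We may assume that the tape is one-way infinite, that the initial state is not halting, and that some instruction leads to the rejecting state. A configuration is a finite tape word in which one letter is marked with a state. The successor $c'$ of a non-halting configuration $c$ is obtained by appending a blank and performing one step. Thus $|c'|=|c|+1$.

For non-halting $c$ and $t\in\mathbb Z/3$, let $\alpha(t,c)$ be the word of length $|c|+2$ with the three tracks $t\cdots t$, $c\#\#$, and $c'\#$. These words form a regular language $U$. Let $U_0$ consist of those for which $c'$ is rejecting, and let $U_1:=\{\alpha(0,c_0)\}$ for the initial configuration $c_0$. Let $\sim$ be the least reflexive and symmetric relation with $(t,a,b)\sim(t+1,b,b')$ for all $t,a,b,b'$. Because of the end markers, two distinct words of $U$ are compatible if and only if they have the form $\alpha(t,c)$ and $\alpha(t+1,c')$.

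A rejecting computation, read backwards, shows that the system is connected. If the machine accepts in the configuration $c_1$, let $Z$ consist of all $\alpha(t,c)$ such that $c$ leads to $c_1$. This set is finite since $|c|<|c_1|$, and it has the other required properties by determinism.
\end{proof}

\section{The formula $\Phi$}

Fix $k\geq 1$ and a word system, and put $n:=8k$. Take a non-deterministic automaton with a set $Q$ of states that accepts $U,U_0,U_1$ from the states $\iota,\iota_0,\iota_1$, respectively. We arrange that it has a single final state, which is reachable from every state and has no outgoing transition.

Let $S$ be the set of non-zero vectors in $\{-1,0,1\}^n$. The \emph{exits} of $\gamma\in S$ form the non-empty set
\[
\ex(\gamma):=\{i:\gamma_i=1\}\cup\{n+i:\gamma_i=-1\}.
\]
Give $G:=S\times\{0,1\}$ any structure of a cyclic group, written additively, and let $\gamma(a)$ be the first component of $a\in G$. Number the pairs $(a,b)\in G^2$ by $[a,b]\in\{1,\dots,|G|^2\}$.

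For each sign $\varepsilon\in\{+,-\}$ let $V^\varepsilon:=\{v^\varepsilon: v\in Q\cup S\}$. The \emph{ports} are the members of the disjoint union $\Sigma\cup V^+\cup V^-$. The \emph{colours} are the ports and the further symbols $\ct,\cf,\cu,\cl,\cR,\cS,\cd_1,\dots,\cd_n$. We take two atomic propositions $p_0,p_1$ and one more for each colour. As a formula, a colour $c$ says that its own proposition holds and those of all other colours fail. So no world has two colours. We set
\[
\Diamond_cB:=\Diamond(c\land B),\qquad \Box_cB:=\Box(\lnot c\lor B),\qquad \nx_cB:=\Diamond c\land\Box_cB,
\]
and an exponent on these operators denotes iteration.

For ports $c$, for $v\in V^+\cup V^-$, and for $1\leq j\leq 2n$ we define the operator forms
\begin{align*}
\Tr_c&:=\nx_c\nx_\cf\nx_\ct X, \qquad\qquad \Fa_c:=\nx_c\nx_\cf X,\\
\langle v\rangle&:=
\begin{cases}
\nx_\cu\nx_\cl(\Tr_v\land X)&\text{if } v\in V^+,\\
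\nx_\cu(\Tr_v\land X)&\text{if } v\in V^-,
\end{cases}\\
N_j^+&:=p_0\land\Bigl(p_1\lor\bigvee_{a\in G}\bigwedge_{b\in G}\nx_\cR^{[a,b]}\nx_\cS^{j}\langle\gamma(a+b)^+\rangle\Bigr),\\
N_j^-&:=\overline{p_0}\lor\Bigl(\overline{p_1}\land\bigvee_{b\in G}\bigwedge_{a\in G}\nx_\cR^{[a,b]}\nx_\cS^{j}\langle\gamma(a+b)^-\rangle\Bigr).
\end{align*}
Each $v\in V^+\cup V^-$ has a defining form $D_v$. For the final state $q$ we put $D_{q^+}:=D_{q^-}:=\top$. For the other states $q$ and for $\gamma\in S$ we put
\begin{align*}
D_{q^+}&:=\bigvee_{q\xrightarrow{\sigma}q'}\bigl(\Tr_\sigma\land\langle q'^+\rangle\bigr),\qquad\qquad
D_{q^-}:=\bigvee_{q\xrightarrow{\sigma}q'}\Bigl(\langle q'^-\rangle\land\bigwedge_{\sigma'\not\sim\sigma}\Fa_{\sigma'}\Bigr),\\
D_{\gamma^+}&:=\bigwedge_{j\in\ex(\gamma)}N_j^+\;\land\;\bigwedge_{i\leq n}\nx_{\cd_i}\langle\iota^+\rangle\;\land\;\bigwedge_{\gamma_i=0}\nx_{\cd_i}\langle\iota_0^+\rangle\;\land\;\bigvee_{\gamma_i\neq0}\nx_{\cd_i}\langle\iota_1^+\rangle,\\
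D_{\gamma^-}&:=\bigwedge_{j\in\ex(\gamma)}N_j^-\;\land\;\bigwedge_{i\leq n}\nx_{\cd_i}\langle\iota^-\rangle.
\end{align*}

\begin{definition}
From now on $A$ is the operator form
\[
(\ct\land N_1^+)\lor(\cf\land\nx_\ct N_1^-)\lor\Bigl(\cl\land\bigwedge_{v\in V^+}(\Fa_v\lor D_v)\Bigr)\lor\Bigl(\cu\land\bigwedge_{v\in V^-}(\Fa_v\lor\nx_\cl D_v)\Bigr),
\]
and $\Phi$ is the $\Lang_1$-formula $\Box\lnot\bigl(\cf\land(\mu X.A)\land\Diamond_\ct(\mu X.A)\bigr)$.
\end{definition}

Informally, $\Tr_c$ and $\Fa_c$ say that the port $c$ is true or false, respectively, and $\Phi$ expresses that a port cannot be both. Granted this, $\Tr_v\land X$ enforces $D_v$, so that a single variable does the work of all members of $V^+\cup V^-$. The forms $N_j^+$ and $N_j^-$ choose a row and a column of a matrix, and these meet. For a set $Y$ we write $A(Y)$ for the value of $A$ at $X:=Y$.

\begin{lemma}\label{l:valid}
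The formula $\Phi$ is valid.
\end{lemma}
\begin{proof}
Let $Y_\xi:=\bigcup_{\xi'<\xi}A(Y_{\xi'})$ be the ordinal approximations of $\mu X.A$ in a Kripke model. If an $\cf$-world and one of its $\ct$-successors satisfy $\mu X.A$, then the latter satisfies $N_1^+\land N_1^-$ at $X:=\mu X.A$. So it suffices to show that no $N_j^+\land N_j^-$ holds anywhere at any $Y_\xi$.

Take a counterexample with $\xi$ minimal. Then $p_0$ is true, $p_1$ is false, and we get a row $a$ and a column $b$. Let $\gamma:=\gamma(a+b)$. A path with colours $\cR^{[a,b]}\cS^j\cu\,\cl$ ends in a $\cu$-world $w$ satisfying $\Tr_{\gamma^-}\land X$ and an $\cl$-world $w'$ satisfying $\Tr_{\gamma^+}\land X$. Choose a path with colours $\gamma^-,\cf,\ct$ from $w$ and one with colours $\gamma^+,\cf,\ct$ from $w'$. The two $\ct$-worlds, $w$, and $w'$ all lie in $A(Y_{\xi'})$ for some $\xi'<\xi$.

Now evaluate at $Y_{\xi'}$. The two $\ct$-worlds satisfy $N_1^+$, and hence not $N_1^-$. So the $\cf$-worlds before them are outside $A(Y_{\xi'})\supseteq Y_{\xi'}$. Thus $\Fa_{\gamma^-}$ fails at $w$ and $\Fa_{\gamma^+}$ fails at $w'$. Therefore $w'$ satisfies $D_{\gamma^+}\land D_{\gamma^-}$. Since $\ex(\gamma)\neq\emptyset$, this contradicts the minimality of $\xi$.
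\end{proof}

\section{Provability}

In this section the word system is separated by $Z$. We construct an invariant for $A$ from one auxiliary fixed point, for which a fresh atomic proposition $z$ serves as a placeholder.

Put $\val_c:=\Diamond_c\Diamond_\cf\Diamond_\ct z$ for each port $c$. A world \emph{carries} $\sigma\in\Sigma$ \emph{positively} if it satisfies $\val_\sigma$. It carries $\sigma$ \emph{negatively} if it satisfies $\lnot\val_{\sigma'}$ for all $\sigma'\not\sim\sigma$. If a world carries $\sigma$ positively and $\sigma'$ negatively, then $\sigma\sim\sigma'$.

A \emph{track} from $w_0$ is a sequence $w_1,w_2,\dots$ in which each $w_{i+1}$ is an $\cl$-successor of a $\cu$-successor of $w_i$. It carries a word if $w_i$ exists and carries the $i$-th letter, for every letter of the word. Since $Z$ is finite, there are modal formulae $E^+$ and $E^-$ saying that some track carries a word of $Z$ positively or negatively, respectively. They are built with $\land$, $\lor$, $\Diamond_\cu$, and $\Diamond_\cl$ from the formulae $\val_\sigma$ in the first case and from the formulae $\lnot\val_\sigma$ in the second. For $i\leq n$, $j\leq 2n$, and $\gamma\in S$ we define
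\begin{align*}
\on_i&:=\Diamond_{\cd_i}E^+, \qquad\qquad\qquad\;\; \off_i:=\lnot\Diamond_{\cd_i}E^-,\\
L_i&:=\on_i\land\bigwedge_{i'<i}\off_{i'}, \qquad\qquad L_i':=\Diamond_\cl\on_i\land\bigwedge_{i'<i}\Box_\cl\off_{i'},\\
\Rd_\gamma&:=\bigvee_{\gamma_i=1}\Diamond_\cl(L_i\land z)\lor\bigvee_{\gamma_i=-1}(L_i'\land z),\\
N_j&:=p_0\land\Bigl(p_1\lor\bigvee_{a\in G}\bigwedge_{b\in G}\Diamond_\cR^{[a,b]}\Diamond_\cS^j\Diamond_\cu\Rd_{\gamma(a+b)}\Bigr),\\
C&:=(\ct\land N_1)\lor\Bigl(\cl\land\bigvee_{i\leq n}(L_i\land N_i)\Bigr)\lor\Bigl(\cu\land\bigvee_{i\leq n}(L_i'\land\Diamond_\cl N_{n+i})\Bigr).
\end{align*}
Thus $z$ stores $N_i$ and $N_{n+i}$ only for the first index $i$ that is on. All occurrences of $z$ in $C$ are positive, including those in $\off_i$. The invariant is based on
\begin{align*}
P:={}&(\ct\land z)\lor(\cf\land\Box_\ct\overline z)\lor\Bigl(\cl\land\bigwedge_{\gamma\in S}\bigwedge_{j\in\ex(\gamma)}(\val_{\gamma^+}\to N_j)\Bigr)\\
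&\lor\Bigl(\cu\land\bigwedge_{\gamma\in S}\bigwedge_{j\in\ex(\gamma)}(\val_{\gamma^-}\to\Box_\cl\lnot N_j)\Bigr).
\end{align*}

\begin{lemma}[Invariance]\label{l:inv}
Let $z\leftrightarrow C$ hold at all worlds of a Kripke model. If\/ $Y\subseteq\sem{P}\cap A(Y)$, then $A(Y)\subseteq\sem{P}$.
\end{lemma}
\begin{proof}
We evaluate at $X:=Y$. All implications below hold at every world. From $Y\subseteq\sem P$ we get
\begin{equation}\label{e:ports}
\Tr_c\to\val_c,\qquad \Fa_c\to\lnot\val_c .
\end{equation}
So $\Tr_v$ excludes $\Fa_v$. With $Y\subseteq A(Y)$ and $Y\subseteq\sem P$, respectively, this yields
\begin{gather}
\langle v\rangle\to\nx_\cu\nx_\cl D_v, \label{e:unfold}\\
\langle\gamma^+\rangle\to\Box_\cu\Box_\cl N_j \quad\text{and}\quad \langle\gamma^-\rangle\to\Box_\cu\Box_\cl\lnot N_j \qquad\text{for } j\in\ex(\gamma). \label{e:known}
\end{gather}

Next we show
\begin{equation}\label{e:rails}
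\begin{aligned}
\nx_{\cd_i}\langle\iota_1^+\rangle&\to\on_i, &\qquad \nx_{\cd_i}\langle\iota^+\rangle&\to\on_i\lor\off_i,\\
\nx_{\cd_i}\langle\iota_0^+\rangle&\to\off_i, & \nx_{\cd_i}\langle\iota^-\rangle&\to\lnot(\on_i\land\off_i).
\end{aligned}
\end{equation}
Let $\ell$ be the maximal length of a word in $Z$. Suppose that $w_0$ satisfies $\langle q^\varepsilon\rangle$ with $q\in\{\iota,\iota_0,\iota_1\}$, and take any finite track from $w_0$, possibly empty. By \eqref{e:unfold} and \eqref{e:ports} we can follow transitions of the automaton from $q$ along the track, prolonging it when necessary, so that each letter read is carried with sign $\varepsilon$. We stop at the final state or after $\ell$ letters, and in the second case we complete the word to an accepted one. This gives a word $\alpha\in U$ accepted from $q$ such that the prolonged track carries the first $\min(|\alpha|,\ell)$ letters of $\alpha$ with sign $\varepsilon$. If $\alpha\in Z$, then it carries all of $\alpha$.

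For $q=\iota_1$ we have $\alpha\in U_1\subseteq Z$, which gives $\on_i$. If the given track carries a word of $Z$ with the sign opposite to $\varepsilon$, then that word is compatible with $\alpha$, and again $\alpha\in Z$. For $q=\iota_0$ this is impossible, which gives $\off_i$. For $q=\iota$ it gives the two implications on the right of \eqref{e:rails}.

The main step is
\begin{equation}\label{e:read}
\langle\gamma^+\rangle\to\Diamond_\cu\Rd_\gamma,\qquad \langle\gamma^-\rangle\to\lnot\Diamond_\cu\Rd_\gamma .
\end{equation}
Assume $\langle\gamma^+\rangle$ and take a $\cu$-successor $w$. It has $\cl$-successors, and they all satisfy $D_{\gamma^+}$. By \eqref{e:rails} there is a least $i$ such that $\gamma_i\neq0$ and $w$ satisfies $\Diamond_\cl\on_i$. For $i'<i$, all $\cl$-successors of $w$ satisfy $\off_{i'}$, by the implication for $\iota_0^+$ if $\gamma_{i'}=0$ and by that for $\iota^+$ otherwise. So $w$ satisfies $L_i'$ and some $\cl$-successor $w'$ satisfies $L_i$. By \eqref{e:known}, $C$ holds at $w'$ if $\gamma_i=1$ and at $w$ if $\gamma_i=-1$. Hence so does $z$, and $w$ satisfies $\Rd_\gamma$.

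Now assume $\langle\gamma^-\rangle$ and let $w$ be any $\cu$-successor. By \eqref{e:unfold} and \eqref{e:rails}, no $\cl$-successor of $w$ satisfies any $\on_i\land\off_i$. So at most one $L_i'$ holds at $w$, and at most one $L_i$ holds at each $\cl$-successor. If $w$ satisfied $\Rd_\gamma$, then $z\to C$ would give $\Diamond_\cl N_j$ at $w$ for some $j\in\ex(\gamma)$. This contradicts \eqref{e:known}, and \eqref{e:read} is proved.

From \eqref{e:read} we obtain
\begin{equation}\label{e:matrix}
N_j^+\to N_j,\qquad N_j^-\to\lnot N_j .
\end{equation}
Finally let $w\in A(Y)$. If $w$ has colour $\ct$ or $\cf$, then it satisfies $P$ by \eqref{e:matrix}, because $z\leftrightarrow N_1$ holds at $\ct$-worlds. If $w$ has colour $\cl$ and satisfies $\val_{\gamma^+}$, then $\Fa_{\gamma^+}$ fails by \eqref{e:ports}. So $D_{\gamma^+}$ holds, and \eqref{e:matrix} gives $N_j$ for all $j\in\ex(\gamma)$. In the same way, if $w$ has colour $\cu$ and satisfies $\val_{\gamma^-}$, then it satisfies $\nx_\cl D_{\gamma^-}$ and hence $\Box_\cl\lnot N_j$ for all $j\in\ex(\gamma)$.
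\end{proof}

\begin{theorem}\label{t:yes}
If the word system is separated, then $\sysM\vdash\Phi$.
\end{theorem}
\begin{proof}
Put $P_0:=P$ and $P_{i+1}:=P\land A(P_i)$. These formulae contain no fixed points, and each $P_{i+1}\to P_i$ is valid. We claim that for some $i$ the formula $A(P_i)\to P$ holds throughout every Kripke model in which $z\leftrightarrow C$ holds everywhere.

Otherwise, first-order compactness gives such a model with a world that satisfies $\lnot P$ and all $A(P_i)$. We may take the model to be $\omega$-saturated. Then $\Diamond$, like $\Box$, $\land$, and $\lor$, commutes with intersections of decreasing sequences of definable sets. For $Y:=\bigcap_i\sem{P_i}$ we get $A(Y)=\bigcap_i\sem{A(P_i)}$. Thus $Y=\sem P\cap A(Y)$ and $A(Y)\not\subseteq\sem P$, contrary to Lemma~\ref{l:inv}.

For this $i$, the formula $A(P_i)\to P_i$ holds in the same models. By completeness of $\mathsf K$ for global consequence, it can be derived from $z\leftrightarrow C$ with the axioms and rules of $\mathsf K$. Let $C'$ be $C$ with $X$ in place of $z$, and substitute $\mu X.C'$ for $z$ in the derivation. We mark this substitution by a star. The assumption becomes $\mu X.C'\leftrightarrow C'(\mu X.C')$, a theorem of $\sysH_1$. So the induction rule gives $\sysH_1\vdash\mu X.A\to P_i^*$, and hence $\sysH_1\vdash\mu X.A\to P^*$. Since $\mathsf K$ refutes $\cf\land P\land\Diamond_\ct P$, system $\sysH_1$ refutes $\cf\land(\mu X.A)\land\Diamond_\ct(\mu X.A)$. Lemma~\ref{l:box} yields $\sysM\vdash\Phi$.
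\end{proof}

\section{A general model}

In this section and the next, the word system is connected by $\alpha_0,\dots,\alpha_m$. A \emph{point} is a vector $x\in\mathbb Z^n$ with $\|x\|=m$, where $\|\cdot\|$ is the maximum norm. Its vector of signs $\sgn x$ lies in $S$. Points $x,x'$ are \emph{opposed} if $\|x+x'\|\leq1$. In that case $\ex(\sgn x)$ and $\ex(\sgn x')$ are disjoint, and $\alpha_{|x_i|}$ is compatible with $\alpha_{|x_i'|}$ for every $i$. The following is the usual bound for Borsuk graphs.

\begin{lemma}\label{l:borsuk}
If $n$ sets cover all points, then one of them contains two opposed points.
\end{lemma}
\begin{proof}
We use the Lusternik--Schnirelmann form of the Borsuk--Ulam theorem~\cite{mat}: if $n$ closed sets cover the sphere $S^{n-1}$, then one of them contains two antipodes. Replace each of our sets by its closed $\frac12$-neighbourhood in the surface of the cube $[-m,m]^n$. These neighbourhoods cover the surface, so one of them contains some $y$ together with $-y$. The corresponding set contains $x,x'$ with $\|x-y\|\leq\frac12$ and $\|x'+y\|\leq\frac12$.
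\end{proof}

For points $x,y$ and $(\gamma,e)\in G$ we define a point with sign vector $\gamma$ by
\[
\mathrm{next}(x,y,(\gamma,e)):=
\begin{cases}
x&\text{if } e=0 \text{ and } \sgn x=\gamma,\\
y&\text{if } e=1 \text{ and } \sgn y=\gamma,\\
m\gamma&\text{otherwise.}
\end{cases}
\]
A \emph{move} is a pair $(a,y)$ of an element of $G$ and a point. Fix a sequence of moves $\kappa_1,\kappa_2,\dots$ in which every finite sequence of moves occurs as $\kappa_h\kappa_{h-1}\cdots\kappa_{h'}$ with $h'$ arbitrarily large.

The model consists of a \emph{limit world} $\infty_c$ of each colour $c$ and of finite \emph{layers} numbered $0,1,2,\dots$. Every world has a colour, and it has exactly one successor $w\cdot c$ of each colour $c$. Unless we say otherwise, $w\cdot c=\infty_c$, the proposition $p_0$ is true, and $p_1$ is false. Propositions that do not occur in $\Phi$ are false everywhere.

Let $h\geq1$ and $\kappa_h=(a,y)$. Layer $h$ is a disjoint union of finite trees. For each sign $\varepsilon$ it has one \emph{root tree} and, for each point $x$, one \emph{site for $x$}. The top worlds of these trees are the \emph{entries} of the layer. The trees of sign $\varepsilon$ are built as follows, where all worlds are new except for the entries of layer $h-1$.
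\begin{enumerate}
\item To \emph{set} a port $c$ at $w$ to true (false) is to give $w$ a $c$-successor whose $\cf$-successor is the entry of the positive (negative) root tree of layer $h-1$.
\item A \emph{cell} is a $\cu$-world with an $\cl$-successor. It \emph{declares} a subset of $V^\varepsilon$ by setting its members to true and the other ports of $V^\varepsilon$ to false. This is done at the $\cl$-world if $\varepsilon=+$ and at the $\cu$-world if $\varepsilon=-$.
\item A \emph{chain for} $\sigma_1\cdots\sigma_\ell\in U$ is a path of $\ell+1$ cells. The $i$-th cell declares those $q^\varepsilon$ for which $\sigma_i\cdots\sigma_\ell$ is accepted from $q$. For $i\leq\ell$, its $\cl$-world sets $\sigma_i$ to true if $\varepsilon=+$, and it sets all $\sigma\not\sim\sigma_i$ to false if $\varepsilon=-$.
\item A \emph{comb for $x$} starts with a path of $|G|^2$ worlds of colour $\cR$. For each $b\in G$, a path of $2n$ worlds of colour $\cS$, called a \emph{tooth}, is attached to the $\cR$-world number $[a,b]$ if $\varepsilon=+$ and to number $[b,a]$ if $\varepsilon=-$. The \emph{target} of this tooth is $x':=\mathrm{next}(x,y,a+b)$. For $j\in\ex(\sgn x)$, the $\cu$-successor of its $j$-th world is the entry of the site for $x'$ of sign $\varepsilon$ in layer $h-1$.
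\item The root tree is an $\cf$-world with a $\ct$-successor, to which a comb for $(m,0,\dots,0)$ is attached.
\item The site for $x$ has a top cell that declares $\{(\sgn x)^\varepsilon\}$. To its $\cl$-world we attach a comb for $x$ and, for each $i\leq n$, a $\cd_i$-world followed by a chain for $\alpha_{|x_i|}$.
\end{enumerate}
Layer $0$ is built in the same way with three changes: it has no combs, its ports lead to its own root trees, and $p_0,p_1$ are both true in its positive trees and both false in its negative trees.

Let $\alg$ consist of the sets $Y$ such that, for each colour $c$, all but finitely many $c$-worlds agree with $\infty_c$ on membership in $Y$. This is a Boolean algebra that contains the values of the atomic propositions. It is closed under $\Diamond$ because every world of a layer has only finitely many predecessors, none of them a limit world. So we have a general model.

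\begin{lemma}\label{l:false}
If $\mu X.A$ is interpretable in this model, then $\Phi$ fails at $\infty_\cf$.
\end{lemma}
\begin{proof}
Let $Y$ be the value of $\mu X.A$, so that $A(Y)\subseteq Y$, and evaluate at $X:=Y$. We show by induction on the layer that $Y$ contains the $\ct$-worlds and $\cl$-worlds of all positive trees and the $\cf$-worlds and $\cu$-worlds of all negative trees.

Where a comb for $x$ of sign $\varepsilon$ is attached, $N_j^\varepsilon$ holds for all $j\in\ex(\sgn x)$ by the induction hypothesis. In layer $0$ it holds by the values of $p_0$ and $p_1$. This settles the root trees. Hence $\Tr_c$ holds where $c$ is set to true and $\Fa_c$ holds where it is set to false. Going backwards along a chain, we find that $D_v$ holds at the $\cl$-world of each cell for all $v$ that the cell declares, so the claim holds for the cell. It then holds for the top cell of a site for $x$, because $\alpha_{|x_i|}\in U_0$ if $x_i=0$, and $\alpha_{|x_i|}\in U_1$ for an $i$ with $|x_i|=m$.

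So $Y$ contains infinitely many $\ct$-worlds and $\cf$-worlds. As $Y\in\alg$, it contains $\infty_\ct$ and $\infty_\cf$. Both are successors of $\infty_\cf$.
\end{proof}

To prove that fixed points exist, we need to know which paths two worlds have in common. A \emph{pair} consists of two non-limit worlds $(w,w')$ of the same colour. Its \emph{successors} are those $(w\cdot c,w'\cdot c)$ that are pairs. Above layer $0$, an edge between non-limit worlds changes the layer exactly if it leads from a port to $\cf$ or from $\cS$ to $\cu$. So on a path of pairs both components change their layer at the same step, and they arrive at two root trees or at two sites.

A world \emph{belongs to} a point $x$ if it is in the top cell of a site for $x$, or is an $\cR$-world of a comb for $x$, or is in a tooth with target $x$. An \emph{$x$-pair} is a pair whose worlds lie in trees of different signs and both belong to $x$.

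\begin{lemma}\label{l:paths}
Consider a pair in the layers $h,h'\geq 2$, and let $\kappa_h=(a,y)$ and $\kappa_{h'}=(a',y')$. By a \emph{descent} we mean a path of pairs from it that ends on reaching the layers $h-1,h'-1$.
\begin{enumerate}
\item If its worlds have different signs and belong to opposed points, then no path of pairs from it reaches the layers $h-2,h'-2$.
\item Let it be an $x$-pair of entries. If $a+a'=(\sgn x,0)$, then every descent consists of $x$-pairs. If $y=y'$ and $a+a'=(\sgn y,1)$, then every descent consists of $x$-pairs and $y$-pairs and ends in a $y$-pair.
\item Let it be any pair of entries, and let $y=y'$, $a+a'=(\sgn y,1)$, and $a\neq a'$. Then every descent ends in a $y$-pair or leads from two sites to two root trees.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a positive and a negative site for points that are equal or opposed. Their cells declare by means of different ports. Their $i$-th chains are for compatible words, so no letter port is set at corresponding worlds of both. Hence a path of pairs from their top cells can leave the layers only through the combs. Moreover, a path of pairs from two $\cR$-worlds enters two teeth at the same step, so it can leave them only at a common exit.

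Opposed points have no common exit. This proves the first claim for the colours $\cu$, $\cl$, and $\cR$, for which there is no descent at all. For the colour $\cS$, a descent ends at the entries of two sites to which this case applies.

A path from a pair of entries runs through $\cR$-worlds with equal numbers. Two combs of different signs have exactly one tooth in the same place, and the two targets are computed from $a+a'$. Two combs of the same sign have none if $a\neq a'$. Root trees set no ports. The second and third claims follow by the definition of $\mathrm{next}$.
\end{proof}

\section{Existence of fixed points}

We now allow members of $\alg$ as \emph{constants} in operator forms of $\Lang_k$, and we regard literals as constants. A \emph{position} of a form $E$ is a node of its syntax tree. It is \emph{modal} if it is labelled with $\Box$ or $\Diamond$. We say that $\chi$ is \emph{within} $\psi$ if it is $\psi$ or a descendant of $\psi$.

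If $E$ is interpretable, then an assignment $\eta$ gives a value $\chi^\eta\in\alg$ to each position, from the top down: it is the value of the subform at $\chi$, where a variable bound above $\chi$ takes the value of its binder. This value is monotone in $\eta$. The next lemma takes care of unguarded variables.

\begin{lemma}\label{l:local}
Let $E$ be interpretable, and let $w\in\sem E\eta$ and $w'\notin\sem E\eta'$ be non-limit worlds. Then $w\in\chi^\eta$ and $w'\notin\chi^{\eta'}$ for some position $\chi$ that is modal, a constant, or a free occurrence of a variable in $E$.
\end{lemma}
\begin{proof}
By induction on $E$. Only the fixed point cases are not immediate. Let $E=\mu X.E'$ have the values $Y$ under $\eta$ and $Y'$ under $\eta'$. The set $Y\setminus\{w\}$ lies in $\alg$. The value of $E'$ under $\eta[X:=Y\setminus\{w\}]$ is included in $Y$, but not in $Y\setminus\{w\}$, as $Y$ is least. So it contains $w$. Apply the induction hypothesis to this assignment and to $\eta'[X:=Y']$. The resulting position is not a free occurrence of $X$ in $E'$, since $w\notin Y\setminus\{w\}$. By monotonicity it is as required. For $\nu X.E'$ argue dually with $Y'\cup\{w'\}$.
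\end{proof}

Until Theorem~\ref{t:fix} we assume, aiming at a contradiction, that $E$ is interpretable, that it has no free variable other than $X$, and that $\mu X.E$ has no value. From now on, positions are those of $\mu X.E$. Let $\rho$ be the top position, and let $\fv(\psi)$ be the set of positions that bind the variables free in the subform at $\psi$. These are proper ancestors of $\psi$.

\begin{lemma}\label{l:rect}
There are sets of worlds $I_\psi,J_\psi$ for all positions $\psi$ and a number $h_*\geq1$ such that the following holds, where $R_\psi$ is the set of pairs in $I_\psi\times J_\psi$.
\begin{enumerate}
\item For some colour, $I_\rho$ and $J_\rho$ both contain infinitely many worlds of that colour.
\item A pair in $R_\psi$ with both layers above $h_*$ lies in $R_\chi$ for a modal position $\chi$ within $\psi$, or in $R_\theta$ for some $\theta\in\fv(\psi)$.
\item If $\psi$ is modal with child $\psi'$, then a pair in $R_\psi$ with both layers above $h_*$ has a successor in $R_{\psi'}$.
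\end{enumerate}
\end{lemma}
\begin{proof}
Write $E(Y)$ for the value of $E$ at $X:=Y$. Let $\mathcal P$ be the set of all $Y\in\alg$ with $E(Y)\subseteq Y$, and put $Y^*:=\bigcap\mathcal P$. Call a colour $c$ \emph{full} if $Y^*$ contains $\infty_c$ and all but finitely many $c$-worlds. Let $Y_0\in\alg$ consist of the worlds of $Y^*$ with a full colour, and put $Y_{i+1}:=Y_i\cup E(Y_i)$. By monotonicity, $Y_i\subseteq Y$ for all $i$ and all $Y\in\mathcal P$.

For $Y\in\alg$ put $\rho^Y:=Y$, and for the other positions let $\psi^Y$ be the value of $\psi$ at $X:=Y$. Define
\[
I_\psi:=\bigcup_i\psi^{Y_i},\qquad J_\psi:=\{w: w\notin\psi^Y\text{ for some }Y\in\mathcal P\}.
\]
These two sets are disjoint, and each is a union of members of $\alg$. So we can choose $h_*$ such that, whenever one of the sets $I_\psi,J_\psi$ contains $\infty_c$, it contains all $c$-worlds in the layers from $h_*$ on. We also require that in these layers every constant of $E$ agrees with its value at the limit worlds.

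For the first claim, note that the sequence $Y_i$ does not become constant, since its last value would be the least member of $\mathcal P$. No world of a full colour is ever added to $Y_0$. So $I_\rho$ contains infinitely many worlds of some colour $c$ that is not full. Then every member of $\mathcal P$ contains $\infty_c$. As $c$ is not full, infinitely many $c$-worlds lie outside $Y^*$, that is, in $J_\rho$.

For the second claim, let $w\in\psi^{Y_i}$ and $w'\notin\psi^Y$ with $Y\in\mathcal P$. If $\psi\neq\rho$, apply Lemma~\ref{l:local} to the subform at $\psi$. It cannot return a constant, by the choice of $h_*$, and a free variable has the value of its binder. Now let $\psi=\rho$. The common colour of $w$ and $w'$ is not full, for otherwise $w'\in I_\rho$. So $w\in E(Y_j)\setminus Y_j$ for some $j$, while $w'\notin E(Y)$. Lemma~\ref{l:local}, applied to $E$, returns neither a constant nor a free occurrence of $X$.

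For the third claim, the clauses for $\Diamond$ and $\Box$ both give a colour $c$ with $w\cdot c\in I_{\psi'}$ and $w'\cdot c\in J_{\psi'}$. If one of these worlds were $\infty_c$, then by the choice of $h_*$ the other would lie in $I_{\psi'}\cap J_{\psi'}$. So they form a pair.
\end{proof}

A pair is \emph{critical} if it lies in some $R_\psi$. Repeated use of the second claim must end at a modal position, since it otherwise moves to a proper ancestor. Hence every critical pair with both layers above $h_*$ has a critical successor. We call the layers above $h_*+1$ \emph{high}. A position $\psi$ \emph{covers} a point $x$ if $R_\psi$ contains an $x$-pair in high layers.

\begin{lemma}\label{l:cover}
For any $k$ positions there is a point that none of them covers.
\end{lemma}
\begin{proof}
There are eight kinds of $x$-pairs, according to their colour $\cu$, $\cl$, $\cR$, or $\cS$ and to the sign of their first world. If $k$ positions cover all points, then Lemma~\ref{l:borsuk} and $n=8k$ give a position $\psi$ and opposed points $x,x'$ such that $R_\psi$ contains an $x$-pair $(w_1,w_1')$ and an $x'$-pair $(w_2,w_2')$ of the same kind in high layers. Then $(w_1,w_2')\in R_\psi$. By the first claim of Lemma~\ref{l:paths}, the pairs reachable from it form a finite acyclic graph in layers above $h_*$. So one of them is critical and has no critical successor, a contradiction.
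\end{proof}

We want to steer paths of pairs by choosing the moves. To this end we allow jumps between layers that look alike. Each entry is named by its sign and, in the case of a site, its point. The \emph{type} of a layer records for each name which of the sets $I_\psi,J_\psi$ contain the entry with that name. There are finitely many types. A \emph{run} is a finite or infinite sequence of high layers $h_1,h_2,\dots$ such that $h_{i+1}$ always has the same type as $h_i-1$. Its \emph{label} is $\kappa_{h_1}\kappa_{h_2}\cdots$.

\begin{lemma}\label{l:free}
There is a non-empty finite sequence of moves $\zeta$ with the following property. If $\zeta$ occurs in the label of a run, starting at an index $i>1$, then $h_1,\dots,h_{i-1}$ can be continued to an infinite run whose label from index $i$ on is any prescribed sequence that begins with $\zeta$.
\end{lemma}
\begin{proof}
For non-empty $\zeta$ let $T(\zeta)$ be the set of types of the first layers of runs with label $\zeta$. Choose $\zeta$ with $|T(\zeta)|$ minimal. Since $T(\zeta\zeta')\subseteq T(\zeta)$, we have $T(\zeta\zeta')=T(\zeta)$ for all $\zeta'$. So every finite initial part of the prescribed sequence labels a run that starts with the type of $h_i$. Whether a layer $h$ can be used at a given place depends only on $\kappa_h$ and the types of $h$ and $h-1$, for which there are finitely many possibilities. K\"onig's lemma gives an infinite run.
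\end{proof}

The \emph{product} of two infinite runs $(h_i)$ and $(h_i')$ is the following acyclic graph. Its \emph{stage} $i$ is a copy of the finite set of pairs in the layers $h_i,h_i'$. Edges lead from pairs to their successors. An edge to entries of the layers $h_i-1,h_i'-1$ is redirected to the entries with the same names in stage $i+1$. Redirection preserves membership in each $R_\psi$ and the property of being an $x$-pair. So the last two claims of Lemmas~\ref{l:paths} and~\ref{l:rect} apply in the product. In particular, every critical vertex starts an infinite path.

A \emph{play} is such a product with a distinguished vertex, its \emph{start}. Its \emph{cone} consists of the vertices reachable from the start by non-empty paths. Write $(a_i,y_i)$ and $(a_i',y_i')$ for the two moves at stage $i$. The play \emph{settles at $x$} if $\zeta$ occurs infinitely often in both labels and there is a stage $i$, later than that of the start, such that
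\begin{enumerate}
\item all pairs of entries of stage $i$ in the cone are $x$-pairs, and
\item $a_j+a_j'=(\sgn x,0)$ for all $j\geq i$.
\end{enumerate}
By the second claim of Lemma~\ref{l:paths}, these conditions then hold for all later stages too, and all critical vertices of the cone from stage $i$ on are $x$-pairs. The play still settles at $x$ if its start is moved to a vertex of the cone.

The second condition does not restrict either label by itself. Thus for every point $y$ there are two infinite sequences of moves whose group elements always sum to $(\sgn y,0)$ and which both contain $\zeta$ infinitely often: place $\zeta$ in the two sequences alternately. We call them \emph{tails for $y$}.

\begin{lemma}\label{l:steer}
Let $y$ be a point.
\begin{enumerate}
\item Some play starts in $R_\rho$ and settles at $y$.
\item If a play settles at $x$, then there is a play with the same start that settles at $y$ such that every critical vertex of the new cone is a vertex of the old cone, an $x$-pair, or a $y$-pair.
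\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, take a descending block of consecutive high layers with label $\zeta$. By Lemma~\ref{l:rect} there is a pair in $R_\rho$ with both layers above this block. From each of the two layers descend one layer at a time through the block. By Lemma~\ref{l:free} we obtain infinite runs from these two layers whose labels we may prescribe from some common stage on. Choose $a\neq a'$ with $a+a'=(\sgn y,1)$, which is possible because $G$ is cyclic of order greater than $2$. Prescribe the moves $(a,y)$ and $(a',y)$ for two stages, followed by tails for $y$. By Lemma~\ref{l:paths}, after the first of these stages each pair of entries in the cone is a $y$-pair or lies in two root trees. After the second, each is a $y$-pair.

For the second claim, let $i$ be a stage that witnesses that the play settles at $x$. Choose an occurrence of $\zeta$ after stage $i$ in each label, and a stage $j$ after the end of both. By Lemma~\ref{l:free} we can keep the runs up to stage $i$, keep the labels before stage $j$, and prescribe the remaining moves. At stage $j$ we prescribe $(a,y)$ and $(a',y)$ as above, and after that tails for $y$. The cone is unchanged up to stage $i$, and for the later stages we use the second claim of Lemma~\ref{l:paths}.
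\end{proof}

\begin{theorem}\label{t:fix}
If the word system is connected, then all operator forms of $\Lang_k$ are interpretable in the general model defined above.
\end{theorem}
\begin{proof}
We use induction on the length of forms with constants. By duality we only have to treat $\mu X.E$ for interpretable $E$, and we may replace its free variables by constants. Suppose it has no value, so that Lemmas~\ref{l:rect}--\ref{l:steer} apply. Call a play \emph{trapped in $\psi$} if
\begin{enumerate}
\item it starts in $R_\chi$ for a modal position $\chi$ within $\psi$,
\item its cone is disjoint from $R_\theta$ for all $\theta\in\fv(\psi)$, and
\item it settles at a point $x$ that no $\theta\in\fv(\psi)$ covers.
\end{enumerate}
Since $\fv(\rho)$ is empty, Lemmas~\ref{l:steer} and~\ref{l:rect} give a play trapped in $\rho$. No play is trapped in a leaf. So we reach a contradiction by showing that a play trapped in $\psi$ yields a play trapped in a child of $\psi$. There are three cases.
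\begin{enumerate}
\item $\psi$ is not a binder and $\chi\neq\psi$. Then the same play is trapped in the child within which $\chi$ lies.
\item $\chi=\psi$. Let $\psi'$ be the child of $\psi$, so that $\fv(\psi')=\fv(\psi)$. By Lemma~\ref{l:rect} the start has a successor in $R_{\psi'}$. This successor is in the cone and hence in no $R_\theta$ with $\theta\in\fv(\psi')$. By the same lemma it lies in $R_{\chi'}$ for a modal position $\chi'$ within $\psi'$. We move the start there.
\item $\psi$ is a binder with child $\psi'$. The variable it binds is not free in the subform at $\psi$, and there are only $k$ variables. So the set $\fv(\psi)\cup\{\psi\}$, which includes $\fv(\psi')$, has at most $k$ members. By Lemma~\ref{l:cover} there is a point $y$ that none of them covers. Use the second claim of Lemma~\ref{l:steer} to make the play settle at $y$. The new cone is still disjoint from $R_\theta$ for all $\theta\in\fv(\psi)$, because these positions cover neither $x$ nor $y$. It has only finitely many vertices in $R_\psi$, because $\psi$ does not cover $y$.

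If it has none, then the new play is trapped in $\psi'$. Otherwise we move the start to one of these vertices from which no other is reachable. By Lemma~\ref{l:rect} this vertex lies in $R_{\chi'}$ for a modal position $\chi'$ within $\psi$, and thus within $\psi'$. The resulting play is trapped in $\psi'$.\qedhere
\end{enumerate}
\end{proof}

\section{Undecidability}

It remains to combine the two cases.

\begin{theorem}\label{t:main}
From $k\geq1$ and a Turing machine one can compute a valid $\Lang_1$-formula $\Phi$ without nested fixed points such that
\begin{enumerate}
\item if the machine accepts, then $\sysM\vdash\Phi$;
\item if the machine rejects, then $\sysH_k\nvdash\Phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Build $\Phi$ from the word system of Lemma~\ref{l:words}. It is valid by Lemma~\ref{l:valid}. The first claim is Theorem~\ref{t:yes}. The second follows from Theorem~\ref{t:fix} with Lemmas~\ref{l:sound} and~\ref{l:false}.
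\end{proof}

\begin{corollary}\label{c:between}
Let $k\geq1$, and let $\mathcal T$ be a set of formulae that contains the theorems of\/ $\sysM$ and is contained in the theorems of\/ $\sysH_k$. Then $\mathcal T$ is undecidable. If it is recursively enumerable, then it is $\Sigma^0_1$-complete. In particular, provability in $\sysM$ and in each $\sysH_k$ is $\Sigma^0_1$-complete.
\end{corollary}
\begin{proof}
The set of machines whose formula lies in $\mathcal T$ contains all accepting machines and no rejecting one. These two classes are effectively inseparable. So no set that separates them is decidable, and every recursively enumerable set that does is creative and hence many-one complete~\cite{rog}.
\end{proof}

\begin{corollary}
Let a system be obtained from $\sysM$, or from some $\sysH_l$, by adding as axioms all substitution instances of finitely many valid formulae of its language. Then it is undecidable, and it fails to prove some valid $\Lang_1$-formula.
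\end{corollary}
\begin{proof}
By Walukiewicz's theorem, the given formulae and hence their instances are provable in $\sysH_k$ for all large $k$. So all theorems of the system are theorems of one $\sysH_k$. Apply Corollary~\ref{c:between}, and apply Theorem~\ref{t:main} to a rejecting machine.
\end{proof}

\begin{corollary}
Let $k\geq1$. There is no computable function $f$ such that every theorem of\/ $\sysM$ of length $\ell$ has a proof in $\sysH_k$ whose formulae have length at most $f(\ell)$. The same holds for proofs in $\sysM$.
\end{corollary}
\begin{proof}
In a proof of $F$ we can replace every atomic proposition that does not occur in $F$ by one that does. Then only finitely many formulae and sequents respect the bound. So the formulae that have a proof within the bound form a decidable set, which contradicts Corollary~\ref{c:between}.
\end{proof}

\end{document}
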